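# A DIRECT PROOF OF LUQUE'S CONVERGENCE RATES FOR THE PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be a maximal monotone operator on a real Hilbert space with a nonempty set of zeros. Luque showed that if $T^{-1}$ grows at most linearly away from this set near $0$, then the approximate proximal point algorithm converges linearly, and he found the sharp bound on the rate. We prove his theorem from a single inequality for one iteration, valid at any distance from the zeros. No preliminary convergence theorem, bound on the iterates, or projection is needed. With Luque's stopping criterion and proximal parameters bounded away from zero, the tolerances need only tend to zero, rather than be summable. His theorems on superlinear and finite convergence follow in a few lines. A separate short argument gives his sublinear estimate for the exact algorithm.

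## 1. Introduction

Throughout, $H$ is a real Hilbert space with norm $|\cdot|$, and $T:H\to 2^H$ is a maximal monotone operator whose solution set $\bar Z=\{z:0\in Tz\}$ is nonempty. We write
$$d(z)=\inf\{|z-u|:u\in\bar Z\},$$
so that $d(z)\le |z-z'|+d(z')$ for all $z,z'\in H$.

The only outside result we use is the theorem of Minty (1962), which makes the algorithm well defined: for every $c>0$, the mapping $(I+cT)^{-1}$ is single-valued and defined on all of $H$. Given positive numbers $c_k$, put
$$P_k=(I+c_kT)^{-1},\qquad Q_k=I-P_k .$$
The fixed points of $P_k$ are exactly the points of $\bar Z$. The proximal point algorithm (PPA) starts from any $z^0\in H$ and chooses $z^{k+1}$ subject to
$$|z^{k+1}-P_kz^k|\le\varepsilon_k\min\{1,|z^{k+1}-z^k|^r\}. \tag{$A_r$}$$
For $r=0$ the right side is read as $\varepsilon_k$. The algorithm is *exact* if $\varepsilon_k\equiv0$. We write $d_k=d(z^k)$, and assume in all statements that
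$$\underline c:=\inf_k c_k>0,\qquad 0\le\varepsilon_k\to0 .$$

The rates are governed by a growth condition with constants $a\ge0$, $s>0$ and $\delta>0$:
$$w\in Tz,\quad |w|<\delta\quad\Longrightarrow\quad d(z)\le a|w|^s. \tag{$G_s$}$$
Extending work of Rockafellar (1976) on the case of a unique solution, Luque (1984) proved the following for summable $\{\varepsilon_k\}$.

- If $s=1$, $r\ge1$ and $c_k\uparrow c_\infty\le+\infty$, then $d_k\to0$ linearly with rate at most $a/(a^2+c_\infty^2)^{1/2}$ (his Th. 2.1, the central result).
- If $s\ge1$, $r\ge1$ and $\{c_k\}$ is nondecreasing, the order of convergence is at least $\min\{r,s\}$ (his Th. 3.1).
- If $a=0$, the exact algorithm terminates, and the approximate one with $r\ge1$ has order at least $r$ (his Th. 3.2, which also gives an estimate for $r=0$).
- If $s<1$, $c_k\uparrow c_\infty<+\infty$ and the algorithm is exact, then $d_k=o(k^{-s/2})$ (his Th. 4.2).

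Each of these is contained in a theorem below. His partial converse (his Th. 4.1) is not treated.

The obstacle in the linear case is that $(G_1)$ applies to an iteration only when the residual $c_k^{-1}Q_kz^k$ is small. Leventhal (2009, Th. 3.1) gives a very short proof for exact steps, but he starts near a solution. The proofs known to us that allow errors and an arbitrary starting point first control the whole sequence by summing the errors. They do so in one of two ways.

The first is to establish convergence beforehand. Luque invokes Rockafellar (1976, Th. 1) for this, as do Cui, Sun and Toh (2019, Prop. 1). Louzeiro, Serra and Vieira (2026, Th. 17), who treat convex functions with a unique minimizer on Hadamard manifolds, handle the error term more economically, but they also rely on a separate convergence theorem.

The second, closest to the present work, is that of Li, Sun and Toh (2020, Lemma 2 and Th. 2), in finite dimensions. They use summability to obtain a bound $d_k\le R$, and then enlarge $a$ to $\max\{a,R/\delta\}$. This gives an estimate at every iteration, but with a factor that depends on the starting point. A further step is needed to recover Luque's constant.

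We dispense with this preliminary stage. We apply $(G_1)$ to the proximal step from an auxiliary point, which lies on the segment from a solution to $z^k$ and is so near the solution that its residual is automatically small. Since $P_k$ is nonexpansive, $z^k$ inherits the progress made at that point. Convergence and the sharp rate then follow from the same inequality. The argument uses the uniformity of $(G_1)$ along $\bar Z$, so it does not replace the results under local subregularity in Leventhal (2009), Cui, Sun and Toh (2019) or Rockafellar (2021).

The computation at the auxiliary point is that of Rockafellar and Luque. Extending a contraction estimate along segments is an old device of metric fixed point theory (see Boyd and Wong 1969), and a related passage from local to global convergence for nonexpansive maps appears in Akian, Gaubert and Nussbaum (2016, Th. 6.8). We have not seen the device applied to Luque's theorem. Nonsummable errors have been studied by other means: Le, Mordukhovich and Théra (2026) obtain approximate solutions under bounded errors by regularizing $T$.

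We close this section with three standard facts and their proofs. The first two come from Rockafellar (1976, Prop. 1), and the third is Luque's inequality (3.5).

**Proposition 1.1.** *Each $P_k$ is nonexpansive, and for every $x\in H$*
$$c_k^{-1}Q_kx\in TP_kx, \tag{1.1}$$
$$d(P_kx)^2+|Q_kx|^2\le d(x)^2. \tag{1.2}$$
*If $(A_r)$ holds with $r\ge1$, then*
$$(1-\varepsilon_k)\,|z^{k+1}-z^k|\le d_k. \tag{1.3}$$

*Proof.* Relation (1.1) restates the definition of $P_k$. By monotonicity it gives $\langle P_kx-P_ky,\,Q_kx-Q_ky\rangle\ge0$, and hence
$$|P_kx-P_ky|^2+|Q_kx-Q_ky|^2\le|x-y|^2 .$$
Thus $P_k$ is nonexpansive. Taking the infimum over $y\in\bar Z$, where $P_ky=y$ and $Q_ky=0$, yields (1.2). Finally, $(A_r)$ with $r\ge1$ implies $(A_1)$, so
$$|z^{k+1}-z^k|\le|Q_kz^k|+|z^{k+1}-P_kz^k|\le d_k+\varepsilon_k|z^{k+1}-z^k|. \qquad\blacksquare$$

## 2. Linear Convergence

**Theorem 2.1.** *Assume $(G_1)$, and let $\{z^k\}$ satisfy $(A_r)$ with $r\ge1$. Put*
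$$\mu_k=\frac{a}{(a^2+c_k^2)^{1/2}},\qquad \rho=\tfrac12\min\{1,\underline c\,\delta\}.$$
*Then, whenever $\varepsilon_k\le\frac12$,*
$$d_{k+1}\le d_k-\Big(1-\mu_k-\frac{\varepsilon_k}{\rho}\Big)\min\{d_k,\rho\}. \tag{2.1}$$
*Consequently $d_k\to0$, and $d_{k+1}\le(\mu_k+\varepsilon_k/\rho)\,d_k$ for all large $k$. In particular, if $c_k\to c_\infty$, the convergence is linear with rate at most $a/(a^2+c_\infty^2)^{1/2}<1$, and it is superlinear when $c_\infty=+\infty$.*

*Proof.* Let $t=\min\{d_k,\rho\}$. Given $u\in\bar Z$, let $x$ be the point of the segment $[u,z^k]$ with $|x-u|=t$. By (1.2), $|Q_kx|\le d(x)\le t<c_k\delta$. Hence $(G_1)$ applies to (1.1) and gives $c_k\,d(P_kx)\le a|Q_kx|$. Using (1.2) again,
$$(a^2+c_k^2)\,d(P_kx)^2\le a^2\big(d(P_kx)^2+|Q_kx|^2\big)\le a^2t^2,$$
that is, $d(P_kx)\le\mu_kt$. As $P_k$ is nonexpansive,
$$d(P_kz^k)\le|z^k-x|+d(P_kx)\le|z^k-u|-t+\mu_kt .$$
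Taking the infimum over $u$ gives
$$d(P_kz^k)\le d_k-(1-\mu_k)\,t. \tag{2.2}$$
If $\varepsilon_k\le\frac12$, then $(A_1)$, (1.3) and $\rho\le\frac12$ give
$$|z^{k+1}-P_kz^k|\le\varepsilon_k\min\{1,2d_k\}\le\varepsilon_k\,t/\rho .$$
Adding this to (2.2) proves (2.1).

Since $\sup_k\mu_k<1$ and $\varepsilon_k\to0$, the coefficient in parentheses in (2.1) eventually exceeds a fixed positive number. Telescoping gives $\sum_k\min\{d_k,\rho\}<\infty$, so $d_k\to0$. For large $k$ the minimum therefore equals $d_k$, and (2.1) reads $d_{k+1}\le(\mu_k+\varepsilon_k/\rho)\,d_k$. ∎

**Example.** The constant $\mu_k$ cannot be lowered, as Luque observed. For $Tz=iz$ on $\mathbb C=\mathbb R^2$ one has $a=1$, $\bar Z=\{0\}$ and $|P_kz|=|z|/(1+c_k^2)^{1/2}$. Nor can the minimum in (2.1) be replaced by $d_k$. For $T=\partial|\cdot|$ on $\mathbb R$, condition $(G_1)$ holds with $a=0$ and $\delta=1$, and an exact step reduces the distance by only $\min\{d_k,c_k\}$.

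**Remark.** Under the hypotheses of Theorem 2.1, convergence of the iterates is now a corollary. Since $\sum_k d_k<\infty$, inequality (1.3) gives $\sum_k|z^{k+1}-z^k|<\infty$, so $\{z^k\}$ converges in norm. The limit lies in $\bar Z$, which is closed because it is the fixed point set of the continuous map $P_0$.

## 3. Superlinear and Finite Convergence

**Theorem 3.1.** *Assume $(G_s)$ with $s\ge1$, and let $\{z^k\}$ satisfy $(A_r)$ with $r\ge1$. Then $d_k\to0$, and for all large $k$*
$$d_{k+1}\le\frac{a}{c_k^s}\,d_k^s+\frac{\varepsilon_k}{(1-\varepsilon_k)^r}\,d_k^r. \tag{3.1}$$
*Thus $d_{k+1}=O\big(d_k^{\min\{r,s\}}\big)$, so the Q-order of convergence is at least $\min\{r,s\}$.*

*Proof.* Condition $(G_s)$ implies $(G_1)$ with $\min\{\delta,1\}$ in place of $\delta$, so $d_k\to0$ by Theorem 2.1. For large $k$ we then have $\varepsilon_k<1$ and, by (1.2), $|Q_kz^k|\le d_k<c_k\delta$. Now (1.1), $(G_s)$ and $(A_r)$ give
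$$d_{k+1}\le d(P_kz^k)+|z^{k+1}-P_kz^k|\le a\,(d_k/c_k)^s+\varepsilon_k|z^{k+1}-z^k|^r,$$
and (1.3) turns this into (3.1). ∎

**Theorem 3.2.** *Assume that, for some $\delta>0$, $T^{-1}w\subseteq\bar Z$ whenever $|w|<\delta$. Let $\{z^k\}$ satisfy $(A_r)$ with $r=0$ or $r\ge1$. Then for all large $k$*
$$d_{k+1}\le\frac{\varepsilon_k}{(1-\varepsilon_k)^r}\,d_k^r. \tag{3.2}$$
*For $r\ge1$ the convergence is superlinear, of order at least $r$. The exact algorithm reaches $\bar Z$ in finitely many iterations.*

*Proof.* Here $(G_1)$ holds with $a=0$, so the case $r\ge1$ is part of Theorem 3.1.

Let $r=0$. Inequality (2.2) was obtained without the stopping criterion, and with $\mu_k=0$ it yields
$$d_{k+1}\le\max\{d_k-\rho,0\}+\varepsilon_k .$$
From some index on, $\varepsilon_k\le\rho/2$. Then $d_k$ falls by at least $\rho/2$ per iteration until it enters $[0,\rho]$, where it stays. After that $d_{k+1}\le\varepsilon_k$, which is (3.2).

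For the exact algorithm, (3.2) gives $d_{k+1}=0$, so $z^{k+1}$ belongs to the closed set $\bar Z$. ∎

## 4. Sublinear Convergence

For $s<1$, Proposition 1.1 suffices. The exponent below is larger than Luque's $s/2$, but it is not new: see Li and Mordukhovich (2012) for such rates under Hölder metric subregularity. The proof uses the familiar device of selecting the smallest residual in a block of iterations.

**Theorem 4.1.** *Assume $(G_s)$ with $0<s<1$, and let $\{z^k\}$ be generated by the exact PPA. Then*
$$d_k=O(k^{-\sigma}),\qquad \sigma=\frac{s}{2(1-s)} .$$
*In particular, $d_k=o(k^{-s/2})$.*

*Proof.* By (1.2), $|Q_jz^j|^2\le d_j^2-d_{j+1}^2$. Hence $\{d_j\}$ is nonincreasing, and for each $k\ge1$ some $j$ with $k\le j<2k$ satisfies $|Q_jz^j|\le d_k/\sqrt k$. Fix an integer $K\ge1$ with $d_0<\underline c\,\delta\sqrt K$. For $k\ge K$, condition $(G_s)$ applies to $c_j^{-1}Q_jz^j\in Tz^{j+1}$ and gives
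$$d_{2k}\le d_{j+1}\le a\Big(\frac{d_k}{\underline c\sqrt k}\Big)^s .$$
Put $b_k=k^\sigma d_k$ and $M=2^\sigma a\,\underline c^{-s}$. Because $\sigma-s/2=s\sigma$, the last inequality says that $b_{2k}\le Mb_k^s$. By induction,
$$b_{2^nK}\le B:=\max\{b_K,\,M^{1/(1-s)}\}\qquad\text{for all } n\ge0 .$$
For $2^nK\le k<2^{n+1}K$ it follows that $d_k\le d_{2^nK}\le B\,(k/2)^{-\sigma}$. The last assertion holds because $\sigma>s/2$. ∎
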